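# Tight Approximability of the Minimum Number of Matches Problem with Few Temperature Intervals and Arbitrary Heat Loads

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum number of matches problem asks for a heat recovery network with as few matched pairs of hot and cold streams as possible. For $k$ temperature intervals, the best known performance guarantee in terms of $k$ is $O(k)$. We determine how far this guarantee can be improved when $k$ is small compared with the number $N$ of streams and the heat loads are arbitrary binary-encoded numbers.

For every fixed $k$, we give a $(2+\epsilon)$-approximation algorithm. For every $\epsilon>0$, there is a fixed $k$ for which ratio $2-\epsilon$ is $\mathcal{NP}$-hard. For growing $k\le(\log N)^{1/5}$, the best polynomial-time ratio is $\Theta(\log(2+k/\log\log N))$, provided that 3SAT formulas of size $\xi$ cannot be decided in time $\xi^{O(\log\log\log\xi)}$. Finally, a constant ratio is attainable in time triple exponential in $k$, and the Exponential Time Hypothesis implies that this dependence is necessary. The lower bounds use exponentially large loads and do not cover streams with constant flow rate heat capacities.

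## 1. Introduction

The sequential method for heat exchanger network synthesis first fixes the utility usage, then selects the stream pairs that exchange heat, and finally designs the exchangers. The second step is the *minimum number of matches problem*. It is strongly $\mathcal{NP}$-hard (Furman and Sahinidis 2001).

For one temperature interval, Furman and Sahinidis (2004) obtain approximation ratio 2. Letsios, Kouyialis and Misener (2018) lower it to $3/2$. Chen, Li and Liang (2025) study the same case as pure fixed charge transportation with uniform costs. They obtain $6/5+\epsilon$ and prove APX-hardness under randomized reductions.

For $k$ intervals, Furman and Sahinidis (2004) give an $O(k)$ guarantee. Letsios et al. (2018) prove that their water filling heuristics do lose a factor $\Omega(k)$. They also state a guarantee logarithmic in the number of hot streams and in the largest heat load, which is unbounded for fixed $k$. These results leave open whether every algorithm must pay for each additional interval.

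This paper shows that intervals cost only a constant factor until their number exceeds the order of $\log\log N$. We prove matching upper and lower bounds on:

1. the best ratio that holds for every fixed $k$;
2. the growth of the ratio for $k\le(\log N)^{1/5}$;
3. the dependence on $k$ of the time needed for a constant ratio.

The lower bounds rest on standard complexity assumptions and concern the general problem, in which the loads are arbitrary.

Section 2 defines the problem and Section 3 summarizes the bounds. Section 4 presents the lower bounds and Section 5 the algorithms. Sections 6 and 7 discuss the results and conclude. The appendices contain the proofs.

## 2. Minimum Number of Matches Problem

We use the formal model of Letsios et al. (2018). Table 1 lists the notation. Logarithms have base 2.

**Table 1: Nomenclature**

| Name | Description |
|---|---|
| $H$, $C$ | Hot streams, cold streams |
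| $N$ | Total number of streams ($N\ge4$) |
| $k$ | Number of temperature intervals (interval 1 is hottest) |
| $\sigma_{i,s}$, $\delta_{j,t}$ | Supply of $i\in H$ in interval $s$, demand of $j\in C$ in interval $t$ |
| $R_u$ | Residual heat, $\sum_{s\le u}(\sum_i\sigma_{i,s}-\sum_j\delta_{j,s})$ |
| $q_{i,s,j,t}$ | Heat sent from $(i,s)$ to $(j,t)$, defined for $s\le t$ |
| $\mathrm{OPT}$ | Minimum number of matches |
| $\lvert I\rvert$ | Encoding length of the instance |

The supplies and demands, or *loads*, are arbitrary nonnegative rationals. We assume that $R_u\ge0$ for all $u$ and $R_k=0$. We also assume that every stream has positive total load, so $\mathrm{OPT}\ge N/2$.

A *node* is a stream-interval pair with positive load. There are at most $kN$ nodes. A *partial solution* is a vector $q\ge0$ such that

$$\sum_{j,t}q_{i,s,j,t}\le\sigma_{i,s},\qquad \sum_{i,s}q_{i,s,j,t}\le\delta_{j,t},\qquad \sum_{i,j}\sum_{s\le u<t}q_{i,s,j,t}\le R_u. \tag{1}$$

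The last constraints are the residual capacities of Letsios et al. (2018). A node is *saturated* if its constraint is tight, and a solution is *feasible* if it saturates every node. A *match* is a pair $(i,j)$ exchanging positive heat. The objective is a feasible solution with the fewest matches. A set $M\subseteq H\times C$ is feasible if it contains the matches of a feasible solution.

**Lemma 1.** *A partial solution with $x$ unsaturated nodes extends in polynomial time to a feasible solution with at most $x$ additional matches.*

**Proof:** See Appendix A. ∎

## 3. Performance Guarantees and Their Limits

Table 2 collects the results. The Exponential Time Hypothesis (ETH) implies that 3SAT formulas of size $\xi$ cannot be decided in time $2^{\xi^{o(1)}}$, and we need only this consequence.

**Table 2: New bounds for arbitrary heat loads**

| Setting | Upper bound | Lower bound | Assumption |
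|---|---|---|---|
| Fixed $k$ | $2+\epsilon$ | $2-\epsilon$ for $k\ge k(\epsilon)$ | $\mathcal P\ne\mathcal{NP}$ |
| $k\le\kappa\log\log N$, large constant $\kappa$ | $O(\log\kappa)$ | $\Omega(\log\kappa)$ | $\mathcal P\ne\mathcal{NP}$ |
| $k\le\kappa\log\log N\le(\log N)^{1/5}$, growing $\kappa$ | $O(\log\kappa)$ | $\Omega(\log\kappa)$ | 3SAT $\notin\mathrm{DTIME}(\xi^{O(\log\log\log\xi)})$ |
| Time for a constant ratio $\rho\ge5$ | $2^{2^{2^{O(k)}}}\lvert I\rvert^{O(1)}$ | Factor $2^{2^{2^{\Omega(k)}}}$ needed | ETH |

## 4. Hardness of Approximation

Any two streams may be matched, so a reduction cannot simply forbid unwanted matches. Instead, we give the gadgets very different scales. A match from one gadget to another then helps only the smaller of the two.

### 4.1 Stacked Temperature Intervals

A *test* is a balanced single-interval instance, with integer loads, on a subset of the streams. A *stack* is a set of stream-disjoint tests with distinct nonnegative integer *ranks*.

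Let $\Lambda$ be an integer exceeding the total load of all tests. A stack defines one temperature interval, in which the loads of a test of rank $\rho$ are multiplied by $\Lambda^\rho$. Streams outside the stack have no load in this interval.

**Lemma 2.** *Suppose that every interval is defined by a stack.*

*(a) If $M$ is feasible for each test separately, then $M$ is feasible.*

*(b) Let $M$ be feasible. Let $X$ be a set of streams on one side of a test whose load exceeds the load of their $M$-partners in that test. Then, in every stack containing the test, some stream of $X$ has an $M$-partner in a test of higher rank.*

**Proof:** See Appendix A. ∎

### 4.2 Fixed Number of Intervals

If the same tests are stacked once in ascending and once in descending order, a stream needs two outside matches to replace one intended match. This yields the factor 2.

**Theorem 3.** *For every $\epsilon>0$ there is a constant $k$ such that it is $\mathcal{NP}$-hard to approximate the minimum number of matches within $2-\epsilon$ on instances with at most $k$ intervals.*

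**Proof:** See Appendix B. ∎

### 4.3 Growing Number of Intervals

With $2^{O(d)}\log\log N$ stacking orders, each test can be placed above any $d$ others. Then $d$ outside matches no longer suffice.

**Theorem 4.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa=\kappa(N)$ be computable in time polynomial in $N$, with $\kappa_0\le\kappa\le\log N$ for large $N$. Consider approximation within $c\log\kappa$ on instances with $k\le\kappa\log\log N$.*

*(a) If $\kappa$ is constant, this task is $\mathcal{NP}$-hard.*

*(b) In general, a polynomial algorithm for it would decide 3SAT in time $\xi^{O(\log\log\log\xi)}$.*

**Proof:** See Appendix C. ∎

## 5. Chain Rewiring Algorithms

The algorithms have three components: (i) a classification of the loads by magnitude, (ii) a linear program producing an approximate network, and (iii) a rewiring step that doubles this network and makes it exact.

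### 5.1 Bands and Levels

Fix $\epsilon\in(0,1]$ and integers $1\le L_1\le L_2$. Put

$$g=\lceil 3k/\epsilon\rceil,\qquad \eta=1/(16g),\qquad W=kN/\eta .$$

The *band* of $x>0$ is $\lfloor\log_Wx\rfloor$. A band and its nodes are *crowded* if it contains the loads of more than $N/L_1$ nodes. They are *sparse* if it contains at most $N/L_2$, and *ignored* otherwise. At most $kL_1$ bands are crowded.

Partition all bands into consecutive blocks by scanning upwards and closing a block once it holds at least $N/L_2$ sparse nodes. There are at most $kL_2+1$ blocks, each with at most $2N/L_2$ sparse nodes. The *level* $\operatorname{lev}(x)$ is the index of the block containing the band of $x$, and $\operatorname{lev}(0)=-\infty$. The level of a node is that of its load. For $x,y>0$,

$$x\ge y/W\ \Rightarrow\ \operatorname{lev}(x)\ge \operatorname{lev}(y)-1,\qquad \operatorname{lev}(x)\ge \operatorname{lev}(y)+2\ \Rightarrow\ x\ge Wy. \tag{2}$$

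Define

$$U_j(s)=\max_{t\ge s}\min\{\delta_{j,t},R_s,\dots,R_{t-1}\},\qquad U_i(t)=\max_{s\le t}\min\{\sigma_{i,s},R_s,\dots,R_{t-1}\}.$$

A pair $(i,j)$ *drains* the node $(i,s)$ if $U_j(s)\ge W\sigma_{i,s}$. It drains $(j,t)$ if $U_i(t)\ge W\delta_{j,t}$.

Let $\mathcal V$ consist of 0 and the integer powers of $1-\eta$ that lie in a crowded band or at most two bands below one. Then $|\mathcal V|\le\nu(L_1)$, where $\nu(L)=\lceil100kLg\log W\rceil$. Write $\nu=\nu(L_1)$ and

$$\Gamma=\nu^{k^2}(kL_2+2)^{2k}.$$

### 5.2 Skeletons

A *link* consists of a pair $(i,j)$, a flow matrix $(\phi_{s,t})_{s\le t}$ with entries in $\mathcal V$, and a set of *requested* sparse nodes of $i$ or $j$. The *position* of a request is its side (hot or cold) together with its interval, so there are $2k$ positions.

A *skeleton* consists of a list of links and a set $D$ of extra pairs, subject to three conditions.

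- **(S1)** The link flows, divided by $1-\eta$, form a partial solution.
- **(S2)** No node is requested twice.
- **(S3)** If a link $(i,j)$ requests $(i,s)$, then $\operatorname{lev}(U_j(s))\ge \operatorname{lev}(\sigma_{i,s})-1$. If it requests $(j,t)$, then $\operatorname{lev}(U_i(t))\ge \operatorname{lev}(\delta_{j,t})-1$.

A stream is *good* if the links carry at least a $1-3\eta$ fraction of the load of each of its crowded nodes, and each of its sparse nodes is requested or is drained by a pair in $D$. Other streams are *bad*.

**Lemma 5.** *A skeleton with $D=\emptyset$, at most $\mathrm{OPT}$ links and $O(\epsilon\,\mathrm{OPT}/k+\Gamma^2)$ bad streams can be computed in time $|I|^{O(1)}\Gamma^{O(k^2/\epsilon)}$.*

**Proof:** See Appendix D. ∎

Condition (S3) and (2) give the following fact.

> **(★)** Suppose that links $(i,j)$ and $(i',j')$ have requests in the same position, and the second requested node is at least 3 levels higher. Then the first is drained by $(i,j')$ if the position is hot, and by $(i',j)$ if it is cold.

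### 5.3 Chains

A *chain* is a sequence of $g$ links $(i_1,j_1),\dots,(i_g,j_g)$ with the same flow matrix and the same request positions. In each position, the levels must be monotone along the sequence, with consecutive gaps of at least 3.

**Lemma 6.** *Suppose that each link of a skeleton has at most $K$ requests, and the links with requests have at most $F$ distinct flow matrices. In polynomial time, the links can be partitioned into chains and at most*

$$g\nu^{k^2}+20k\,4^kF\,g^{2^K}N/L_2$$

*leftover links.*

**Proof:** See Appendix E. ∎

*Rewiring* a chain replaces its links by the *crossing pairs* $(i_p,j_{p+1})$ and $(i_{p+1},j_p)$ for $1\le p<g$. The crossing pairs pass the rounding errors of crowded nodes along the chain. They also give each requested node of an interior link a much larger partner.

**Lemma 7.** *Consider a skeleton with $\lambda$ links and $b$ bad streams, partitioned into chains and $x$ leftover links. Let $y$ be the number of ignored nodes. A feasible solution with at most*

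$$2\lambda+|D|+k\,(b+2x+4\lambda/g)+y$$

*matches can be computed in polynomial time.*

**Proof:** See Appendix E. ∎

### 5.4 Performance Guarantees

Algorithm *Chain Rewiring* (CR) applies Lemmas 5, 6 and 7 in turn.

**Theorem 8.** *For all fixed $k$ and $\epsilon>0$, the problem has a polynomial-time $(2+\epsilon)$-approximation algorithm.*

**Proof:** See Appendix F. ∎

The bound of Lemma 6 is doubly exponential in the number of requests per link. Algorithm *Chain Rewiring with Halving* (CRH) therefore first spends two extra matches per link to halve this number, and repeats as needed.

**Theorem 9.** *For every fixed $\epsilon>0$, there is a polynomial-time algorithm with ratio*

$$4+\epsilon+2\max\left\{0,\left\lceil\log\frac{12k}{\log\log N}\right\rceil\right\}$$

*on instances with $k\le(\log N)^{1/5}$.*

**Proof:** See Appendix F. ∎

**Corollary 10.** *Ratio 5 is attainable on all instances in time $2^{2^{2^{O(k)}}}|I|^{O(1)}$. Under ETH, no constant ratio is attainable in time $2^{2^{2^{o(k)}}}|I|^{O(1)}$.*

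**Proof:** See Appendix F. ∎

## 6. Discussion of Contributions

Theorems 3 and 8 show that the single-interval ratio 2 of Furman and Sahinidis (2004) extends, up to $\epsilon$, to every fixed number of intervals. The improved ratios of Letsios et al. (2018) and Chen et al. (2025) do not extend, unless $\mathcal P=\mathcal{NP}$. Theorems 4 and 9 show that a constant ratio remains possible for $k=O(\log\log N)$. Unless $\mathcal P=\mathcal{NP}$, it is lost once $k/\log\log N$ is allowed to tend to infinity.

Several tools come from earlier work. The $\log\log N$ phenomenon for linear orders is due to Spencer (1971), whose paper also contains the construction, credited to Hajnal, used in Appendix C. Kierstead (1996) proves that the number of orders must grow exponentially with $d$, and the halving step is an algorithmic counterpart of that bound. Appendix C adapts the covering gadget of Lund and Yannakakis (1994). Appendix B uses the standard spectral bound for point-line incidences (see Vinh 2011). The basic-solution rounding follows Lenstra, Shmoys and Tardos (1990). Passing imbalances along a path is the chaining idea of Jordan and Graves (1995).

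The algorithms apply to all loads, but their constants are too large for practical use. The hard instances have loads with polynomially many bits, and a stream's load varies freely between intervals. Large loads are unavoidable in Theorem 4. Indeed, if all nonzero loads lie within a factor $N^{O(1)}$, they occupy $O(1)$ bands, which may all be treated as crowded. There are then no requests, and Lemmas 5–7 give ratio $2+\epsilon$ for all $k\le(\log N)^{1/5}$.

## 7. Conclusion

With arbitrary loads and few intervals, the $O(k)$ guarantee can be replaced by $2+\epsilon$ for fixed $k$, and by $O(\log(2+k/\log\log N))$ for $k\le(\log N)^{1/5}$. Under the stated assumptions, neither the constant 2 nor the order of the second bound can be improved. The exact ratio for a particular small $k$ and the behavior for larger $k$ are not determined here.

## References

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998). Proof verification and the hardness of approximation problems. *J. ACM* 45.

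Chen Y, Li S, Liang Z (2025). Complexity and approximation algorithms for fixed charge transportation problems. arXiv:2504.18037.

Erdős P, Szekeres G (1935). A combinatorial problem in geometry. *Compositio Math.* 2.

Feige U (1998). A threshold of ln n for approximating set cover. *J. ACM* 45.

Furman KC, Sahinidis NV (2001). Computational complexity of heat exchanger network synthesis. *Comput. Chem. Eng.* 25.

Furman KC, Sahinidis NV (2004). Approximation algorithms for the minimum number of matches problem in heat exchanger network synthesis. *Ind. Eng. Chem. Res.* 43.

Jordan WC, Graves SC (1995). Principles on the benefits of manufacturing process flexibility. *Management Sci.* 41.

Kierstead HA (1996). On the order dimension of 1-sets versus k-sets. *J. Combin. Theory Ser. A* 73.

Lenstra JK, Shmoys DB, Tardos É (1990). Approximation algorithms for scheduling unrelated parallel machines. *Math. Programming* 46.

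Letsios D, Kouyialis G, Misener R (2018). Heuristics with performance guarantees for the minimum number of matches problem in heat recovery network design. *Comput. Chem. Eng.* 113. arXiv:1709.04688.

Lund C, Yannakakis M (1994). On the hardness of approximating minimization problems. *J. ACM* 41.

Raz R (1998). A parallel repetition theorem. *SIAM J. Comput.* 27.

Spencer J (1971). Minimal scrambling sets of simple orders. *Acta Math. Acad. Sci. Hungar.* 22.

Vinh LA (2011). The Szemerédi–Trotter type theorem and the sum-product estimate in finite fields. *European J. Combin.* 32.

## Appendix A. Basic Tools

**Proof of Lemma 1.** Subtract the partial solution from the loads. By (1), the remaining instance is balanced and has nonnegative residuals. So its hottest supply node is at least as hot as its hottest demand node. Transfer the smaller of their loads between them. This saturates a node. It keeps the residuals nonnegative, because no demand lies above the receiving interval. Repeat. ∎

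**Proof of Lemma 2.** Every interval is balanced, so no heat passes between intervals. For (a), scale the solutions of the tests. For (b), the excess of $X$ in a test of rank $\rho$ is at least $\Lambda^\rho$, while all lower-ranked tests together have load less than $\Lambda\cdot\Lambda^{\rho-1}$. ∎

Both reductions start from the following result.

**Label Cover Theorem** (Arora et al. 1998, Raz 1998, Feige 1998). *There is $\gamma>0$ such that, for every integer $\ell\ge1$, a 3SAT formula of size $\xi$ can be transformed in time $\xi^{O(\ell)}$ into:*

- *a simple $\Delta$-regular bipartite graph on $V=A\cup B$ with edge set $E$, where $\Delta=15^\ell$;*
- *a label set $\Sigma$ of size $7^\ell$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge.*

*A labeling $(\alpha_v)$ satisfies $e=ab$, where $a\in A$ and $b\in B$, if $\pi_e(\alpha_a)=\alpha_b$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a fraction $\theta=2^{-\gamma\ell}$ of the edges.*

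The usual form has degrees $3^\ell$ on $A$ and $5^\ell$ on $B$. Replacing each vertex by as many copies as its degree, and joining all copies of adjacent vertices, gives the regular form without changing the value.

## Appendix B. Hardness for a Fixed Number of Intervals

**Proof of Theorem 3.** Fix $\ell$ and a prime $p\ge|\Sigma|$, and view $\Sigma$ as a subset of $\mathbb F_p$.

*Streams.* Each vertex $v$ has $p^2$ *copies* $(v,x,c)$, with $x,c\in\mathbb F_p$, and one *auxiliary* stream. These streams are hot for $v\in A$ and cold for $v\in B$.

A pair $((a,x,c),(b,y,c'))$ is *native* if $ab\in E$. Its *value* is $y-x-cc'$. For a copy $w$ and a label $\alpha$, define a set $N_\alpha(w)$ of native partners of $w$ as follows. If $w$ is a copy of $a\in A$, take over each edge $e\ni a$ the partners with value $\pi_e(\alpha)$. If $w$ is a copy of $b\in B$, take the partners with value $\alpha$.

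Color $V$ with $\Delta^2$ colors so that vertices with a common neighbor have different colors. The *group* of $(v,x,c)$ is $(\text{color}(v),c)$. A *port* of $w$ is a group containing a native partner of $w$. Each copy has $\Delta p$ ports, and $N_\alpha(w)$ has exactly one member in each.

*Tests.* A *transversal* of $w$ is a set $Z$ of its native partners that meets $N_\alpha(w)$ for every $\alpha$. For each copy $w$ and each transversal $Z$, create a test. In it, $w$ and each member of $Z$ have load 1, and the auxiliary stream of $w$'s vertex has load $|Z|-1$.

*Intervals.* Number the at most $2^{\Delta p^2}$ transversals of each copy. Classify the test of $w=(v,x,c)$ and $Z$ by the side and color of $v$, the pair $(x,c)$, the number of $Z$, and the set of groups that $Z$ meets. A class contains at most one test per vertex, and the coloring makes its tests stream-disjoint.

Fix an order of $V$. Each class gives two stacks, ranked by this order ($\uparrow$) and by its reverse ($\downarrow$). The number of intervals is bounded in terms of $\ell$ and $p$. Ranks are at most $|V|$, so the instance has polynomial size.

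*Completeness.* Take a labeling satisfying every edge. Match each copy $w$ of $v$ with $N_{\alpha_v}(w)$. The two ends of an edge select the same $p^3$ pairs. Also match the auxiliary stream of each vertex with all copies of its neighbors.

In a test, $w$ exchanges its unit with a member of $Z\cap N_{\alpha_v}(w)$, and the auxiliary stream serves the rest of $Z$. Lemma 2(a) gives

$$\mathrm{OPT}\le|E|p^3(1+2/p). \tag{3}$$

*Soundness.* Suppose the formula is unsatisfiable, and let $M$ be feasible. Fix a copy $w$ of $v$ and a direction $o\in\{\uparrow,\downarrow\}$. A match of $w$ with a copy of $v'$ is an *$o$-escape of $w$* if $v'$ has a neighbor of $v$'s color that outranks $v$ in direction $o$. Since $v'$ has at most one neighbor of that color, an escape is not native and serves only one direction.

Let $J$ be the set of ports in which $w$ has no $o$-escape. Let $Z$ consist of the native partners of $w$ that lie in ports of $J$ and are not matched with $w$.

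Suppose $Z$ is a transversal. Then $w$ has no $M$-partner in the corresponding test. By Lemma 2(b), it has a partner in a higher test of the stack with direction $o$. That partner belongs to a group met by $Z$, so it gives an $o$-escape in a port of $J$. This is a contradiction.

Hence some label $\alpha(w,o)$ satisfies $N_{\alpha(w,o)}(w)\cap Z=\emptyset$. In every port, therefore, $w$ has an $o$-escape or is matched with the member of $N_{\alpha(w,o)}(w)$. Charge the triple $(w,o,\text{port})$ to such a match.

There are $|V|p^2\cdot2\cdot\Delta p=4|E|p^3$ triples. A non-native match is charged at most once from each end, and a native match at most twice from each end. Let $Y$ be the number of native matches charged from both ends. Then

$$4|E|p^3\le2|M|+2Y. \tag{4}$$

To bound $Y$, fix directions $o,o'$, an edge $e=ab$ and a value $\beta$. Let $S_{e,\beta}$ be the set of copies $w$ of $a$ with $\pi_e(\alpha(w,o))=\beta$. Let $T_{e,\beta}$ be the set of copies $w'$ of $b$ with $\alpha(w',o')=\beta$. Each match counted by $Y$ is, for some $o,o',e,\beta$, a pair of value $\beta$ in $S_{e,\beta}\times T_{e,\beta}$.

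Let $G$ be the $p^2\times p^2$ incidence matrix of the pairs of value $\beta$ over $e$. Its row and column sums are $p$. Distinct rows $(x_1,c_1)$ and $(x_2,c_2)$ share one column if $c_1\ne c_2$, and none otherwise. Thus

$$GG^{\top}=p\,\mathrm{Id}+\mathbf 1\mathbf 1^{\top}-Q,$$

where $Q$ is block diagonal with all-ones blocks and is positive semidefinite. The second singular value of $G$ is therefore at most $\sqrt p$. It follows that any $S\times T$ contains at most $|S||T|/p+\sqrt{p|S||T|}$ pairs of value $\beta$.

Giving each vertex the label of a random copy shows that $\sum_{e,\beta}|S_{e,\beta}||T_{e,\beta}|\le\theta|E|p^4$. Cauchy–Schwarz gives $\sum_\beta\sqrt{|S_{e,\beta}||T_{e,\beta}|}\le p^2$ for each edge. Summing over the four pairs of directions,

$$Y\le4|E|p^3(\theta+p^{-1/2}).$$

By (4), $|M|\ge|E|p^3(2-4\theta-4p^{-1/2})$. For large constants $\ell$ and $p$, the ratio of this bound to (3) exceeds $2-\epsilon$. ∎

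## Appendix C. Hardness for a Growing Number of Intervals

A family of functions $X\to\{0,1\}$ is *$d$-universal* if every assignment to at most $d$ points of $X$ is extended by a member. There are at most $(2|X|+1)^d$ such assignments, and a random function extends each with probability at least $2^{-d}$. Repeated use of conditional expectations thus builds a family of size $O(2^dd\log(|X|+1))$ in time $(2|X|+1)^{O(d)}$.

**Proof of Theorem 4.** Put $d=\lfloor(\log\kappa)/3\rfloor$. Choose $\ell=O(\log d)$ with $\theta<2/d^2$ and $\Delta\ge d$. Let $\mathcal F$ be a $d$-universal family on $\Sigma$ built as above. Set $P=\Delta|\Sigma|$ and $n_0=|V|P\Delta$.

*Streams.* For $v\in V$, $e\in E$, $\alpha\in\Sigma$, $p\in[P]$ and $r\in[\Delta]$, create hot streams $h_{v,p,r}$, $x_{e,p}$, $z_{e,r}$ and cold streams $w_v$, $c_{v,\alpha,r}$. There are at most $2n_0$ streams.

*Tests.* For each $e=ab$, $p$, $r$ and $f\in\mathcal F$, let

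$$Z=\{c_{a,\alpha,r}:f(\pi_e(\alpha))=1\}\cup\{c_{b,\beta,r}:f(\beta)=0\}.$$

This set is nonempty. Create a test in which $h_{a,p,r}$, $h_{b,p,r}$, $x_{e,p}$, $w_a$, $w_b$ and the members of $Z$ have load 1, and $z_{e,r}$ has load $|Z|-1$.

*Intervals.* A test has $d^{O(1)}$ streams, and a stream lies in at most $2^dd^{O(1)}$ tests. Greedy coloring therefore partitions the tests into $2^dd^{O(1)}$ stream-disjoint classes.

Within a class, give the tests distinct names of $\lceil\log N\rceil$ bits. Take a $d$-universal family on the bit positions. For each class and each member $\psi$ of this family, create a stack in which a test's rank is the integer with binary expansion $\text{name}\oplus\psi$.

In one of these stacks, a given test outranks any $d$ given others of its class. To see this, take for each other test the most significant position where the two names differ. Then choose $\psi$ so that the given test's rank has a 1 in all these positions.

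Ranks are below $2N$, so the instance has size polynomial in $N$. The number of intervals is at most $4^dd^{O(1)}\log\log N$. For large $\kappa_0$, this is at most $\kappa\log\log N-1$.

*Completeness.* Take a labeling satisfying every edge and choose the following matches:

- $h_{v,p,r}$ with $w_v$ and with $c_{v,\alpha_v,r}$ ($2n_0$ matches);
- $x_{ab,p}$ with $w_a$ and $w_b$ ($n_0$ matches);
- $z_{ab,r}$ with every $c_{a,\cdot,r}$ and $c_{b,\cdot,r}$ ($n_0$ matches).

In each test, $Z$ contains $c_{a,\alpha_a,r}$ or $c_{b,\alpha_b,r}$. In the first case, $h_{a,p,r}$ serves that stream, $x_{e,p}$ serves $w_a$, $h_{b,p,r}$ serves $w_b$, and $z_{e,r}$ serves the rest of $Z$. The second case is symmetric. By Lemma 2(a), $\mathrm{OPT}\le4n_0$.

*Soundness.* Suppose the formula is unsatisfiable and $M$ is feasible with $|M|\le dn_0/8$. Choose $(e,p,r)$ uniformly, with $e=ab$, and let $X=\{h_{a,p,r},h_{b,p,r},x_{e,p}\}$. The three streams are uniform on three disjoint sets of $n_0/2$ hot streams. Their expected total number of matches is thus at most $d/4$. It exceeds $d$ with probability at most $1/4$.

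Call the triple *stray* if one of the following holds:

- $x_{e,p}$ is matched with some $c_{\cdot,\cdot,r}$;
- $h_{a,p,r}$ is matched with some $c_{b,\cdot,r}$;
- $h_{b,p,r}$ is matched with some $c_{a,\cdot,r}$.

Given $x_{e,p}$, the index $r$ is uniform on $\Delta$ values. Given either of the other two streams, the opposite end of $e$ is uniform on $\Delta$ vertices. So a triple is stray with probability at most $d/(4\Delta)\le1/4$.

Hence at least half of the triples are not stray and have at most $d$ matches at $X$. Fix one, and let $\Sigma_v=\{\alpha:(h_{v,p,r},c_{v,\alpha,r})\in M\}$. Then $|\Sigma_a|+|\Sigma_b|\le d$.

We claim that $\pi_e(\Sigma_a)$ meets $\Sigma_b$. Otherwise, some $f\in\mathcal F$ is 0 on $\pi_e(\Sigma_a)$ and 1 on $\Sigma_b$. In its test, $X$ has no partner in $Z$. So $X$ has load 3 and its partners in the test have load at most 2. The remaining partners of $X$ meet at most $d$ other tests of the class, and in some stack these are all lower. This contradicts Lemma 2(b).

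For some $(p,r)$, the claim and the bound $|\Sigma_a|+|\Sigma_b|\le d$ therefore hold on at least half of the edges. Choosing a random label from each nonempty $\Sigma_v$ satisfies an expected fraction of at least $\frac12\cdot4/d^2>\theta$. This is a contradiction, so $\mathrm{OPT}>dn_0/8$.

The gap is $d/32=\Omega(\log\kappa)$. For constant $\kappa$ the reduction is polynomial, which proves (a).

*Growing $\kappa$.* Fix $N=\xi^{\lceil C_0\log\log\log\xi\rceil}$ in advance and define $d$ from $\kappa(N)$. For large $\xi$, we have $d\le\log\log\xi$ and $\ell=O(\log\log\log\xi)$. So the construction has at most $N-2$ streams if the constant $C_0$ is large enough.

Apply the construction to as many disjoint copies of the Label Cover instance as fit within $N-2$ streams. Add the missing streams in one extra balanced interval, with one hot stream and all the others cold. This adds at most $2n_0$ matches to the completeness bound and does not affect soundness. The gap is at least $d/48$ and the reduction takes time $N^{O(1)}$, which proves (b). ∎

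## Appendix D. Computing a Skeleton

**Proof of Lemma 5.** *An ideal skeleton exists.* Take an optimal solution $q^*$ and create one link per match. Replace each entry $q^*_{i,s,j,t}$ by the largest element of $\mathcal V$ not exceeding $(1-\eta)q^*_{i,s,j,t}$. This gives (S1).

Consider a crowded node of load $x$. Its entries below $x/W$ sum to at most $kNx/W=\eta x$. Each other entry retains at least a $(1-\eta)^2$ fraction, since the relevant power of $1-\eta$ lies in $[x/W^2,x]$ and so belongs to $\mathcal V$. The links therefore carry at least $(1-\eta)^3x\ge(1-3\eta)x$ at this node.

A sparse node $(i,s)$ has an entry $q^*_{i,s,j,t}\ge\sigma_{i,s}/W$. By (1), this entry is at most $U_j(s)$. Let the link $(i,j)$ request the node. Then (S3) follows from (2). Treat cold nodes symmetrically. This skeleton has $\mathrm{OPT}$ links and no bad stream.

*Configurations.* The *pattern* of a link is its flow matrix together with the positions and levels of its requests. There are at most $\Gamma$ patterns. A stream $w$ *accepts* a pattern if, for each request of the pattern, with interval $s$ and level $l$:

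- when the request is on $w$'s side, $(w,s)$ is a sparse node of level $l$;
- otherwise, $\operatorname{lev}(U_w(s))\ge l-1$.

Let $P_w$ be the polytope of nonnegative vectors $z$, indexed by patterns and supported on those that $w$ accepts, satisfying two conditions. First, $\|z\|_1\le N$. Second, in each interval, the total flow of $z$ uses at most a $1-\eta$ fraction of $w$'s load. A vertex of $P_w$ has at most $k+1$ nonzero coordinates.

A *regular configuration* of $w$ is an integer point of $P_w$ with $\|z\|_1\le2k^2/\epsilon$ whose links would make $w$ good. A *flagged configuration* is a vertex of $P_w$. Each stream has $\Gamma^{O(k^2/\epsilon)}$ configurations, and they can be listed within the stated time.

*Linear program.* Choose for each stream $w$ a convex combination $z^w$ of its configurations. Write $\bar z=\sum_{i\in H}z^i$, and let $\phi(\tau)$ be the flow matrix of pattern $\tau$. Minimize $\|\bar z\|_1$ subject to

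$$\sum_{j\in C}z^j=\bar z,\qquad \sum_\tau\bar z_\tau\sum_{s\le u<t}\phi_{s,t}(\tau)\le(1-\eta)R_u\quad(u<k),$$

and to the total weight of flagged configurations being at most $\epsilon\|\bar z\|_1/k^2$.

In the ideal skeleton, at most $\epsilon\,\mathrm{OPT}/k^2$ streams have more than $2k^2/\epsilon$ links. Write their vectors as convex combinations of vertices, and use regular configurations for the others. This shows that the program has value at most $\mathrm{OPT}$.

*Rounding.* Besides the $N$ convexity constraints, there are at most $\Gamma+k$ constraints. In a basic optimal solution, at most $\Gamma+k$ streams therefore use more than one configuration.

Give each stream $w$ exactly $\lfloor z^w_\tau\rfloor$ half-links of each pattern $\tau$. A stream with one regular configuration loses nothing by this rounding. A stream with one flagged configuration loses at most $k+1$, and any other stream loses at most $\Gamma$. The total loss is at most

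$$\zeta=(k+1)\epsilon\,\mathrm{OPT}/k^2+\Gamma(\Gamma+k).$$

Pair hot and cold half-links of equal pattern to form links, and discard the at most $\zeta$ unpaired ones. If a node is requested several times, keep one request. The result satisfies (S1)–(S3) and has at most $\mathrm{OPT}$ links.

A stream with one regular configuration and no discarded half-link is good. So at most $\epsilon\,\mathrm{OPT}/k^2+\Gamma+k+\zeta=O(\epsilon\,\mathrm{OPT}/k+\Gamma^2)$ streams are bad. ∎

## Appendix E. Chains and Rewiring

**Proof of Lemma 6.** Group the links by flow matrix and set of request positions. Each of the at most $\nu^{k^2}$ groups without requests splits arbitrarily into chains, leaving fewer than $g$ links.

There are at most $4^kF$ other groups. Two links of such a group *conflict* if their levels differ by at most 2 in some position. Each level has at most $2N/L_2$ sparse nodes. By (S2), a link therefore conflicts with at most $2k\cdot5\cdot2N/L_2=20kN/L_2$ links, including itself.

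While at least $20k\,g^{2^K}N/L_2$ links remain in the group, greedily select $g^{2^K}$ pairwise nonconflicting ones. Every sequence of $x^2$ distinct numbers has a monotone subsequence of length $x$ (Erdős and Szekeres 1935), and dynamic programming finds one. Applying this once per position yields a chain. Remove it and repeat. ∎

**Proof of Lemma 7.** Call a stream *exceptional* if it is bad, belongs to a leftover link, or belongs to the first or last link of a chain. There are at most $b+2x+4\lambda/g$ such streams. Call the others *ordinary*.

We construct a partial solution, using only crossing pairs and pairs of $D$, that saturates every sparse and crowded node of every ordinary stream. There are at most $2\lambda$ crossing pairs, so Lemma 1 then gives the claimed bound. Begin with the flows of the links in chains.

*Step 1: sparse nodes.* Each sparse node of an ordinary stream is drained by a pair of $D$ or is requested by an interior link of a chain. In the latter case, a neighboring link is at least 3 levels higher in that position. By (★), a crossing pair drains the node.

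Process these nodes in nondecreasing order of load. Exchange the unused load of each through its draining pair, using the interval that attains the maximum in the definition of $U$.

The node at the other end of this exchange, and every residual capacity it crosses, is at least $W$ times the processed load. There are at most $kN$ exchanges. So each residual capacity gains at most an $\eta$ fraction of its value, and each node gains at most an $\eta$ fraction of its load from processing other nodes. By (S1), there is room for these amounts. A processed node gains nothing later, because later nodes are at least as large. Hence (1) holds, and all processed nodes are saturated.

*Step 2: crowded nodes.* Consider a crowded node of an ordinary stream, with load $h$. Let $f$ be its link flow and $f'$ its flow from Step 1. Give it the multiplier $\mu=(h-f')/f$. Since $f+f'\le h$ and $f\ge(1-3\eta)h$, we have $1\le\mu\le1+4\eta$. Give all other nodes multiplier 1.

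Fix a chain and a positive entry $\phi=\phi_{s,t}$ of its matrix. Remove this entry's flow from all $g$ links. The crossing pairs form two paths, $i_1,j_2,i_3,\dots$ and $j_1,i_2,j_3,\dots$, which together visit each link end once.

On either path, let $\mu_p$ be the multiplier of the $p$-th end's node, which is $(i_p,s)$ or $(j_p,t)$. Between the $p$-th and $(p+1)$-st ends, send $a_p$ units from interval $s$ to interval $t$, where

$$a_1=\phi/2,\qquad a_p=\mu_p\phi-a_{p-1}\quad(2\le p\le g-1).$$

By induction, $|a_p-\phi/2|\le4\eta(p-1)\phi\le\phi/4$. The flows are thus nonnegative. Each interior end carries exactly $\mu_p\phi$, and each extreme end carries at most $\phi$. Moreover,

$$2\sum_pa_p\le\left(\tfrac12+(g-2)(1+4\eta)+\tfrac34\right)\phi\le g\phi.$$

So the two paths together send no more heat from $s$ to $t$ than the links did, and the residual constraints remain valid.

Do this for every chain and every entry. Each crowded node of an ordinary stream now carries $\mu f+f'=h$. The other nodes of ordinary streams carry the same heat as after Step 1. Nodes of exceptional streams carry no more than they did after Step 1. This is the required partial solution. ∎

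## Appendix F. Performance Guarantees

In both algorithms, instances with $N$ below a constant threshold are solved exactly by testing every set of pairs with a linear program. We also use $N\le2\,\mathrm{OPT}$ and $g\nu^{k^2}\le\Gamma^2$, and rescale $\epsilon$ at the end.

**Proof of Theorem 8.** Define an increasing sequence by $L^{(0)}=1$ and

$$L^{(a+1)}=\left\lceil 40k^2\,4^k g^{4^k}\nu(L^{(a)})^{k^2}/\epsilon\right\rceil.$$

The choices $(L_1,L_2)=(L^{(a)},L^{(a+1)})$, for $0\le a<g$, ignore disjoint sets of nodes. Select one that ignores at most $kN/g\le\epsilon N$ nodes.

Apply Lemma 5, then Lemma 6 with $K=2k$ and $F=\nu^{k^2}$. The number $x$ of leftover links satisfies $2kx\le2k\Gamma^2+\epsilon N$. Lemma 7 gives at most

$$(2+O(\epsilon))\,\mathrm{OPT}+O(k\Gamma^2)$$

matches, with absolute implied constants. For fixed $k$ and $\epsilon$, the numbers $L^{(0)},\dots,L^{(g)}$ and $\Gamma$ are polylogarithmic in $N$. The running time is therefore polynomial, and the additive term is at most $\epsilon N$ for large $N$. ∎

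**Proof of Theorem 9.** Let $r$ be the least nonnegative integer with $2k/2^r\le(\log\log N)/6$. This is the maximum in the statement. Put $K=\lfloor2k/2^r\rfloor$ and

$$L_1=L_2=L=\left\lceil40k^2\,4^k(r+g^{2^K})/\epsilon\right\rceil.$$

No node is ignored. Apply Lemma 5, and split each link into one with its flows only and one with its requests only. This gives at most $2\,\mathrm{OPT}$ links and changes no stream from good to bad.

Next perform $r$ *halving rounds*. In a round, group the links that have requests by their set of positions. Treat each such link $(i,j)$ as follows, making all deletions at the end of the round.

- Suppose some link $(i',j')$ of its group is at least 3 levels higher in at least half of the positions. Add $(i,j')$ and $(i',j)$ to $D$, and delete the requests of $(i,j)$ in those positions. By (★), the corresponding nodes are drained.
- Otherwise the link is *stuck*. Delete all its requests, which makes at most two streams bad.

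If two links of a group do not conflict, one is at least 3 levels higher than the other in at least half of the positions. So the stuck links of a group conflict pairwise, and there are at most $20kN/L$ of them. The rounds thus create at most $40rk\,4^kN/L$ bad streams.

Afterwards, $|D|\le2r\,\mathrm{OPT}$ and every link has at most $K$ requests. Links with requests have zero flow, so Lemma 6 applies with $F=1$. By Lemma 7 and the choice of $L$, the number of matches is at most

$$(4+2r+O(\epsilon))\,\mathrm{OPT}+O(k\Gamma^2).$$

For fixed $\epsilon$, the bounds $k\le(\log N)^{1/5}$ and $2^K\le(\log N)^{1/6}$ give $\log L=O((\log N)^{1/5})$ and $\log\Gamma=O((\log N)^{3/5})$. Hence $k\Gamma^2=o(N)$ and $\Gamma^{O(k^2/\epsilon)}=N^{O(1)}$. ∎

**Proof of Corollary 10.** If $k\le(\log\log N)/12$, use Theorem 9 with $\epsilon=1$. Otherwise $N\le2^{2^{12k}}$, and we test all of the at most $2^{N^2}$ sets of pairs.

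For the lower bound, fix a ratio $\rho$ and choose a constant $\kappa\ge\kappa_0$ with $c\log\kappa\ge\rho$. The instances of Theorem 4(a) have size $\xi^{O(1)}$ and $k\le\kappa\log\log N$. On these instances, $2^{2^{o(k)}}=N^{o(1)}$. An algorithm with the stated running time would decide 3SAT in time $2^{\xi^{o(1)}}$, contradicting ETH. ∎
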